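\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\xhat}{\hat{\mathbf{x}}}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ad}{\mathrm{ad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
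\newtheorem{corollary}[theorem]{Corollary}

\title{Beyond the Narrowest Layer: Sharp Worst-Case Measurement Bounds for Fully Connected ReLU Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many linear measurements are needed to recover a signal near the range of a fully connected ReLU Generative Neural Network (GNN), when the layer widths $k=p_0,p_1,\dots,p_d=n$ are prescribed and the weights are worst-case. For every architecture with widths at least three, the number of non-adaptive measurements needed for stable recovery is, up to absolute constants,
\[
D=\min_{0\le i\le d}\; p_i\Big(1+\sum_{j>i}\log\big(1+p_j/p_i\big)\Big).
\]
This is also the order of the largest squared \textit{Gaussian mean width} of the normalized differences of the range. The lower bound allows any measurement design and any decoder. It comes from identifying $D$, up to constants, with a minimum cut, and turning a maximum flow into the weights of a network. We also determine the best stability constant for any number of measurements, up to constant factors in its logarithm and in that number. The generalized Lasso attains it with Gaussian measurements. The upper bound persists for dependent measurements $\B\A$ with Gaussian $\A$, where the \textit{stable rank} of $\B$ counts the measurements. If the last two widths are comparable, adaptive measurements gain only a constant factor. Our lower bounds, but not our upper bounds, are also proved for sigmoid and tanh networks.
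\end{abstract}

\section{Introduction}

In compressed sensing with a generative prior \cite{bora}, one observes $\y=\M\x+\w$ and assumes that $\x\in\R^n$ is close to the range $T$ of a trained network $G:\R^k\to\R^n$. The usual estimator is an approximate solution of the generalized Lasso,
\begin{equation}\tag{P}\label{program}
\mathrm{minimize}\;\|\y-\M\x'\|_2^2\quad\text{s.t.}\quad \x'\in T.
\end{equation}
For a ReLU network of depth $d$ and width at most $p$, Bora, Jalal, Price and Dimakis \cite{bora} showed that $\mathcal O(kd\log p)$ Gaussian measurements suffice, whatever the weights. Naderi and Plan \cite{np}, using \cite{jlpy}, allowed dependent measurements $\M=\B\A$ and reduced the count to $\mathcal O(kd\log(p'/k))$, where $p'$ is the geometric mean of the widths. Scott, Plan and Y{\i}lmaz \cite{spy} recently observed that the layers before the narrowest one can be ignored. These bounds are attractive because they can be read off from the architecture. They leave open what a given architecture actually requires.

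The available lower bounds concern architectures that are chosen for the purpose. Kamath, Karmalkar and Price \cite{kkp} treat Lipschitz generators, and exhibit a shallow ReLU network whose range contains the sparse vectors. Liu and Scarlett \cite{ls} construct ReLU networks that need $\Omega(kd\log p/\log n)$ measurements, and in some cases $\Omega(kd\log p)$. The upper bounds above cannot be sharp in general. For instance, they grow without limit as one adds hidden layers of width $2k$ before the output layer, whereas the true requirement does not.

We settle the question for worst-case weights and all fully connected ReLU architectures with widths at least three. Our results are the following.
\begin{itemize}
\item[(i)] The number of non-adaptive measurements needed for stable recovery is of order $D$. A generator that doubles its width at every layer, for example, needs order $k\log^2(n/k)$ measurements, a logarithmic factor more than $k$-sparse vectors.
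\item[(ii)] Below this threshold the best stability constant grows exponentially, at a rate that we compute from the architecture. With Gaussian measurements, \eqref{program} attains this rate.
\item[(iii)] Adaptivity, which greatly helps in sparse recovery \cite{ipw}, does not lower the order of the threshold when the last two widths are comparable.
\end{itemize}

The upper bound in (i) is the counting argument of \cite{bora,np,spy}, started at an arbitrary layer. The main work is to show that no other obstruction exists. One real number can store arbitrarily many digits, but a layer can read only a few digits from each number. A network that fills its output with information must therefore unpack digits and repack them into more numbers as the layers widen. We describe such schedules as flows, and find that the cuts of the flow network correspond to the possible starting layers of the counting argument.

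Reading digits with a layer of thresholds is the bit-extraction technique of \cite{bmm,bhlm}. Space-filling ReLU generators were studied by Bailey and Telgarsky \cite{bt}, and we convert large sets into lower bounds by the Gaussian channel argument of Price and Woodruff \cite{pw}. To our knowledge, the flow construction and the resulting characterizations are new.

\section{Main Results}

\subsection{Problem Setup}

Logarithms are natural unless a base is shown, and $C,c>0$ denote absolute constants. An \textit{architecture} is a sequence $\p=(p_0,\dots,p_d)$ of integers, with $d\ge1$, $k=p_0$ and $n=p_d$. \textit{We assume throughout that every $p_i\ge3$.} A GNN with this architecture is a map
\begin{equation}\label{gnn}
G(\z)=\sigma\big(\W_d\,\sigma(\cdots\sigma(\W_1\z+\mathbf b_1)\cdots)+\mathbf b_d\big),\qquad \W_j\in\R^{p_j\times p_{j-1}}.
\end{equation}
Except in Proposition \ref{sigmoid}, $\sigma(\cdot)=\max(\cdot,0)$ acts entrywise. We call $G$ \textit{bias-free} if all $\mathbf b_j=\mathbf 0$, which is the model of \cite{np}. The range $T=\ran(G)$ is a finite union of polyhedra, hence closed. Its set of normalized differences, and the \textit{Gaussian mean width} of that set, are
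\[
T'\coloneqq\Big\{\frac{\x-\x'}{\|\x-\x'\|_2}:\x,\x'\in T,\ \x\ne\x'\Big\},\qquad w(T')\coloneqq\E\sup_{\mathbf v\in T'}\langle\mathbf v,\g\rangle,
\]
where $\g\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $w(\emptyset)=0$. The \textit{stable rank} of a non-zero matrix is $\sr(\B)\coloneqq\|\B\|_F^2/\|\B\|^2$.

A \textit{scheme} with $m\ge1$ measurements consists of a random matrix $\M\in\R^{m\times n}$ and a decoder that computes $\xhat$ from $\M$ and $\M\x$. Both may be designed with full knowledge of $G$, and there is no limit on computation. In an \textit{adaptive} scheme, each row may also depend on the earlier measurements. A scheme is \textit{$\Lambda$-stable}, for $\Lambda\ge1$, if
\begin{equation}\label{stable}
\Prob\big(\|\xhat-\x\|_2\le\Lambda\cdot\dist(\x,T)\big)\ge\tfrac34\qquad\text{for every fixed }\x\in\R^n.
\end{equation}
For each $G$, take the infimum of the $\Lambda$ for which a non-adaptive $\Lambda$-stable scheme with $m$ measurements exists. Let $\Lambda_m(\p)\in[1,\infty]$ be the supremum of this quantity over all $G$ with architecture $\p$. Define $\Lambda_m^{\ad}(\p)\le\Lambda_m(\p)$ in the same way with adaptive schemes.

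The answers are expressed through $\varphi(s,t)\coloneqq s\log(1+t/s)$. This function is increasing in both arguments and satisfies $\varphi(s,t)\le t$. For $\theta\ge1$, both $\varphi(\theta s,t)$ and $\varphi(s,\theta t)$ are at most $\theta\varphi(s,t)$. Set
\begin{equation}\label{defD}
H_i\coloneqq\sum_{i<j\le d}\varphi(p_i,p_j),\qquad
D\coloneqq\min_{0\le i\le d}(p_i+H_i),\qquad
H(s)\coloneqq\min\{H_i:p_i\le s\},
\end{equation}
with $H_d=0$ and $\min\emptyset=\infty$. Leaving out the output layer gives the variants
\[
H_i^-\coloneqq\sum_{i<j<d}\varphi(p_i,p_j),\qquad H^-(s)\coloneqq\min\{H_i^-:p_i\le s\}.
\]

\subsection{Main Theorems}

\begin{theorem}\label{main}
Let $\p$ be an architecture with widths at least three.
\begin{itemize}
\item[(a)] Every ReLU network $G$ with architecture $\p$ satisfies $w^2(T')\le 24D$. If $m\ge12D$, then solving \eqref{program} with an $m\times n$ standard Gaussian matrix is a $C$-stable scheme.
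\item[(b)] There is a bias-free ReLU network $G$ with architecture $\p$ such that $w^2(T')\ge cD$, and such that every non-adaptive $\Lambda$-stable scheme for $G$ has
\[
m\ge\frac{cD}{\log(2\Lambda)}.
\]
\end{itemize}
\end{theorem}

The bound of \cite{np} corresponds to the term $i=0$ in \eqref{defD}. The bound of \cite{spy} corresponds to the last narrowest layer, and the trivial bound $n$ to $i=d$. The minimum can be attained at a layer much wider than the narrowest one.

What happens when $m$ is smaller than $D$? Part (b) does not give the whole answer. A very deep network with few outputs has $D\le n$, yet its range can be so dense that recovery is far less stable than (b) suggests. The next theorem covers every $m$.

\begin{theorem}\label{curve}
For every ReLU architecture $\p$ with widths at least three and every $m\ge1$,
\begin{equation}\label{curveeq}
c\,\frac{H(Cm)}{m}-C\;\le\;\log\Lambda_m(\p)\;\le\;12\,\frac{H(m/12)}{m}+5.
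\end{equation}
Moreover,
\begin{equation}\label{adapteq}
\log\Lambda_m^{\ad}(\p)\ge c\,\frac{H^-(Cm)}{m}-C.
\end{equation}
Both lower bounds hold already for bias-free networks.
\end{theorem}

The upper bound in \eqref{curveeq} is a special case of the following guarantee. It allows dependent rows, noise, inexact optimization and model mismatch. Unlike the guarantee of \cite{np}, it does not need the stable rank to exceed $w^2(T')$. In exchange, we take $\A$ to be Gaussian.

\begin{theorem}\label{dependent}
Let $G$ be a ReLU network whose architecture $\p$ has widths at least three. Let $\A\in\R^{m\times n}$ have independent $\mathcal N(0,1)$ entries, and let $\B\in\R^{l\times m}$ be fixed, with $S\coloneqq\sr(\B)\ge12\min_ip_i$. Fix $\x\in\R^n$. With probability at least $1-3e^{-S/2}$, the following holds for all $\w\in\R^l$ and $\epsilon\ge0$. If $\y=\B\A\x+\w$ and $\xhat\in T$ satisfies $\|\y-\B\A\xhat\|_2^2\le\min_{\x'\in T}\|\y-\B\A\x'\|_2^2+\epsilon^2$, then
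\begin{equation}
\|\xhat-\x\|_2\le80\exp\Big(\frac{12H(S/12)}{S}\Big)\Big(\dist(\x,T)+\frac{\|\w\|_2+\epsilon}{\|\B\|_F}\Big).
\end{equation}
\end{theorem}

All proofs are in the appendix.

\section{Extremal Generative Neural Networks}

\subsection{Linear Pieces and Digit Flows}

The upper bounds rest on a count of linear pieces. When $i$ is the last narrowest layer, the following lemma is contained in \cite[Proposition 2.6]{spy}. The argument for general $i$ is the same.

\begin{lemma}\label{count}
For every $0\le i\le d$, the range of $G$ lies in a union of at most $e^{3H_i}$ affine subspaces of dimension at most $p_i$.
\end{lemma}

For the converse, we view the network as a machine with \textit{registers}, each holding an integer written in base four. For $0\le j\le d$ and $a\ge1$, put
\begin{equation}\label{budgets}
q_j\coloneqq\max\Big\{1,\Big\lfloor\frac{p_j}{64}\Big\rfloor\Big\},\qquad
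R_j\coloneqq\min_{j\le j'\le d}q_{j'},\qquad
\kappa_{a,j}\coloneqq\max\Big\{0,\Big\lfloor\frac14\log_2\frac{p_j}{4a}\Big\rfloor\Big\}.
\end{equation}
After layer $j$ the machine has $R_j$ registers, and this number never decreases. Layer $j$ may read $\kappa_{a,j}$ digits from register $a$. The allowance decreases with $a$ quickly enough that all registers fit in the layer together. It also decreases slowly enough that the first $R$ registers can read order $\varphi(R,p_j)$ digits, simultaneously for all $R\le p_j/64$. This is why we lose no logarithmic factor.

\begin{lemma}\label{flow}
Let $\gamma_a$, for $a\le R_{d-1}$, be non-negative integers, and define
\begin{equation}\label{cut}
\mathrm{cut}_i\coloneqq\sum_{a\le R_i}\Big(\gamma_a+\sum_{i<j<d}\kappa_{a,j}\Big),\qquad 0\le i\le d-1.
\end{equation}
There are integers $0\le\beta_a\le\gamma_a$ with $\sum_a\beta_a\ge\min_i\mathrm{cut}_i$, bias-free weights for the first $d-1$ layers, and a linear map $\mathbf L$, with the following property. For all integer vectors $(x_a)$ and $(y_a)$ with $0\le x_a,y_a<4^{\beta_a}$, some input $\z$ satisfies
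\[
\mathbf L\mathbf h(\z)=\big(1,(x_a)_a,(y_a)_a\big).
\]
Here $\mathbf h(\z)$ is the output of layer $d-1$, and $\mathbf h(\z)=\z$ if $d=1$.
\end{lemma}

Comparing \eqref{cut} with \eqref{defD} produces two kinds of large sets inside the range. We write $\mathbf e_0,\mathbf e_1,\dots$ for standard basis vectors.

\begin{proposition}\label{sets}
Let $\p$ be an architecture with widths at least three.
\begin{itemize}
\item[(a)] If $n\ge64$, there are positive integers $\beta_1,\dots,\beta_R$ with $F\coloneqq\sum_a\beta_a\ge2^{-11}D$, and a bias-free network with architecture $\p$ whose range contains all the block vectors
\[
\X_u=\big(\sqrt{\beta_1}\,\mathbf e_{u_1},\dots,\sqrt{\beta_R}\,\mathbf e_{u_R},\mathbf 0\big),\qquad 0\le u_a<2^{\beta_a}.
\]
Block $a$ has length $2^{\beta_a}$.
\item[(b)] If $r,\beta$ are positive integers with $r\beta\le2^{-10}H^-(128r)$, there is a bias-free network with architecture $\p$ whose range contains the grid $\{0,\dots,2^\beta-1\}^r\times\{\mathbf 0\}$.
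\end{itemize}
\end{proposition}

The hidden layers of these networks only copy numbers and compare them with thresholds. Sigmoidal units can do both to any accuracy.

\begin{proposition}\label{sigmoid}
Suppose that $\sigma$ is continuous, has distinct finite limits at $\pm\infty$, and has a non-zero derivative at some point. The logistic sigmoid and $\tanh$ are examples. Then Theorem \ref{main}(b) and both lower bounds of Theorem \ref{curve} hold for networks \eqref{gnn} with activation $\sigma$, with biases allowed.
\end{proposition}

\subsection{Consequences for Compressed Sensing}

Evaluating \eqref{defD} and \eqref{curveeq} gives the following examples.

\begin{corollary}\label{examples}
Let $3\le k\le n$, and consider ReLU networks.
\begin{itemize}
\item[(a)] If $p_j=2^jk$, then $D\asymp k\log^2(n/k)$.
\item[(b)] If there are $t\ge1$ hidden layers of a common width $s\in[k,n]$, then
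\[
D\asymp\min\big\{t\varphi(k,s)+\varphi(k,n),\ \varphi(s,n)\big\}.
\]
\item[(c)] If $p_1=\dots=p_d=n$ and $12k\le m\le c\min\{n,d\varphi(k,n)\}$, then
\[
\log\Lambda_m(\p)\asymp\frac{kd\log(1+n/k)}{m}.
\]
\end{itemize}
\end{corollary}

Part (a) shows that the bound of \cite{np} is sharp for geometrically expanding generators. Part (b), with $s=2k$ and $n\ge4k$, gives $D\asymp k\log(n/k)$ at every depth. The bounds of \cite{np,spy} are of order $k(d+\log(n/k))$ there, so they can be too large by an arbitrary factor even for expansive networks. Part (c) shows that depth enters the stability constant exponentially, and continues to do so after $D$ has reached the order of $n$.

The only difference between the lower bounds \eqref{curveeq} and \eqref{adapteq} is the output layer. It is immaterial when that layer does not expand by much.

\begin{corollary}\label{adaptive}
Suppose that $n\le\theta p_{d-1}$ for some $\theta\ge1$. If every ReLU network with architecture $\p$ has an adaptive $\Lambda$-stable scheme with $m$ measurements, then $m\ge cD/(\theta\log(2\Lambda))$.
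\end{corollary}

Finally, consider sub-gaussian $\A$ and bias-free $G$. By Theorem \ref{main}(a), one may replace $kd\log(p'/k)$ by $D$ in the recovery guarantee of \cite[Section 3.2]{np}. If $\sr(\B)\asymp l$, the sub-gaussian parameter is bounded, and the noise has independent $\mathcal N(0,\nu^2)$ entries, then the noise term of that guarantee becomes $\mathcal O(\nu\sqrt D/\|\B\|_F)$. No estimator does better.

\begin{corollary}\label{noise}
Suppose that $D\ge C$, and let $G$ be the network of Proposition \ref{sets}(a). Let $\B\ne\mathbf 0$ be fixed, and let $\A$ have independent, mean-zero, isotropic rows. Let $\y=\B\A\x+\w$, where $\w\sim\mathcal N(\mathbf 0,\nu^2\mathbf I_l)$ is independent of $\A$ and $\nu>0$. For every estimator $\xhat(\A,\y)$ there is $\x\in T$ such that
\[
\Prob\big(\|\xhat-\x\|_2\ge c\,\nu\sqrt D/\|\B\|_F\big)\ge\tfrac12.
\]
\end{corollary}

\section{Summary}

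For fully connected ReLU architectures with widths at least three, we have determined, up to absolute constants, the worst-case Gaussian mean width, the number of non-adaptive measurements needed for stable recovery, and the rate at which stability is lost below that number. The constants are not optimized, and a particular trained network may need far fewer measurements than the worst one. For sigmoid and tanh we prove only that no weight-independent guarantee can improve on the order of the ReLU one. We give no upper bound for those activations, which is what the question at the end of \cite{np} asks for. We also leave open the exact adaptive cost of a strongly expanding output layer, and the analogue of $D$ for convolutional networks and skip connections.

\appendix
\section{Appendix}

We first derive the main theorems from Lemma \ref{count} and Proposition \ref{sets}, and then prove the statements of Section 3. Standard facts on nets, Gaussian concentration and Gaussian maxima can be found in \cite{ver}.

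\begin{lemma}\label{smin}
Let $\|\B\|=1$ and $S=\|\B\|_F^2$, and let $\A$ be standard Gaussian. For every subspace $E\subset\R^n$ with $\dim E\le S/8$ and every $0<\delta\le1/16$,
\[
\Prob\big(\|\B\A\mathbf v\|_2\le\delta\sqrt S\text{ for some unit vector }\mathbf v\in E\big)\le2\delta^{S/4}.
\]
\end{lemma}

\begin{proof}
Let $s_j\in[0,1]$ be the singular values of $\B$, and fix a unit vector $\mathbf v$. For $t>0$, concavity of the logarithm gives
\[
\E e^{-t\|\B\A\mathbf v\|_2^2}=\prod_j(1+2ts_j^2)^{-1/2}\le(1+2t)^{-S/2}.
\]
Markov's inequality with $t=1/(8\delta^2)$ yields $\Prob(\|\B\A\mathbf v\|_2\le2\delta\sqrt S)\le(2\sqrt e\,\delta)^S$. The unit sphere of $E$ has a $\delta^2$-net with at most $(3/\delta^2)^{S/8}$ points. So $\|\B\A\mathbf v\|_2>2\delta\sqrt S$ on the whole net, except with probability
\[
\big(3^{1/8}\cdot2\sqrt e\,\delta^{3/4}\big)^S\le(4\delta^{3/4})^S\le\delta^{S/4}.
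\]
The expected norm of $\B\A$ restricted to $E$ is at most $\|\B\|_F+\|\B\|\sqrt{\dim E}\le2\sqrt S$ \cite[Proposition 10.1]{hmt}. This norm is a $1$-Lipschitz function of $\A$, so it exceeds $\sqrt S/\delta$ with probability at most $\exp(-(1/\delta-2)^2S/2)\le\delta^{S/4}$. Outside these two events, every unit vector $\mathbf v\in E$ has $\|\B\A\mathbf v\|_2>2\delta\sqrt S-\delta^2\sqrt S/\delta=\delta\sqrt S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dependent}]
Rescale so that $\|\B\|=1$, and write $\M=\B\A$. Choose $i$ with $p_i\le S/12$ and $H_i=H(S/12)$, and let $\x_0\in T$ be a closest point to $\x$. By Lemma \ref{count}, $T-\x_0$ lies in at most $e^{3H_i}$ linear subspaces, each of dimension at most $p_i+1\le4p_i/3\le S/8$. Apply Lemma \ref{smin} to each of them with $\delta=\frac1{16}e^{-12H_i/S}$. Except with probability $2\cdot2^{-S}$,
\[
\|\M(\x'-\x_0)\|_2\ge\delta\sqrt S\,\|\x'-\x_0\|_2\qquad\text{for all }\x'\in T.
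\]
By Gaussian concentration, $\|\M(\x-\x_0)\|_2\le2\sqrt S\,\dist(\x,T)$ except with probability $e^{-S/2}$. The two failure probabilities add up to at most $3e^{-S/2}$. Since $\|\y-\M\xhat\|_2\le\|\y-\M\x_0\|_2+\epsilon$,
\[
\delta\sqrt S\,\|\xhat-\x_0\|_2\le2\|\y-\M\x_0\|_2+\epsilon\le4\sqrt S\,\dist(\x,T)+2\|\w\|_2+\epsilon.
\]
Divide by $\delta\sqrt S=\delta\|\B\|_F$ and add $\|\x-\x_0\|_2$.
\end{proof}

For the lower bounds we use a form of Fano's inequality (compare \cite{dw}). Suppose that $\X$ is a random vector for which every ball of radius $\rho$ has probability at most $e^{-h}$. Then any estimate $\xhat$ computed from data $\mathcal D$ satisfies
\begin{equation}\label{fano}
h\cdot\Prob(\|\xhat-\X\|_2\le\rho)\le I(\X;\mathcal D)+\log2.
\end{equation}
Indeed, this event has probability at most $e^{-h}$ when $\X$ and $\xhat$ are drawn independently from their marginals. Data processing for relative entropy, applied to its indicator, gives \eqref{fano}.

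\begin{lemma}\label{info}
Let $\X$ take finitely many values in a set $T\subset\R^n$, with $\E\|\X\|_2^2\le\tau^2$. Suppose that every ball of radius $\rho$ has probability at most $e^{-h}$. Put $V=1+16\Lambda^2\tau^2/\rho^2$.
\begin{itemize}
\item[(a)] Every non-adaptive $\Lambda$-stable scheme for $T$ satisfies $h\le2\log2+m\log V$.
\item[(b)] If $\X\in\R^r\times\{\mathbf 0\}$, then every adaptive $\Lambda$-stable scheme with $m\le r$ satisfies $h\le2\log2+m\log(rV/m)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\eta=\rho/(4\Lambda\tau)$, so that $V=1+\eta^{-2}$. We run the scheme on $\x=\X+\bxi$, where $\bxi$ is an independent centered Gaussian vector with $\E\|\bxi\|_2^2\le\eta^2\tau^2$, specified below. We have $\dist(\x,T)\le\|\bxi\|_2$, and $\|\bxi\|_2\le2\eta\tau$ with probability at least $3/4$. By \eqref{stable}, with probability at least $1/2$,
\[
\|\xhat-\X\|_2\le(\Lambda+1)\|\bxi\|_2\le4\Lambda\eta\tau=\rho.
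\]
Let $\omega$ be the internal randomness of the scheme, and let $\Y\in\R^m$ be the measurements. Since $\omega$ is independent of $\X$, \eqref{fano} gives $h\le2\log2+2I(\X;\Y\mid\omega)$. It remains to bound this mutual information.

(a) Let $\boldsymbol\Sigma$ be the covariance of $\X$, and take $\bxi\sim\mathcal N(\mathbf 0,\eta^2\boldsymbol\Sigma)$. Given $\omega$, the centered signal $\M(\X-\E\X)$ and the noise $\M\bxi$ lie in the range of $\M\boldsymbol\Sigma\M^\top$, which has dimension at most $m$. After whitening, their covariances are $\mathbf I$ and $\eta^2\mathbf I$. The Gaussian law maximizes entropy for a given covariance, so $I(\X;\Y\mid\omega)\le\frac m2\log V$.

(b) Take $\bxi\sim\mathcal N(\mathbf 0,\nu^2\mathbf I_r)$ in $\R^r$, with $\nu^2=\eta^2\tau^2/r$. Only the components of the rows in $\R^r$ matter, and we may assume that they are orthonormal. To see this, apply Gram--Schmidt as the rows are chosen, and replace a dependent row by any new orthogonal unit vector. The original measurements can be computed from the new ones.

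Given $\omega$, $\X$ and the earlier measurements, the next row is fixed and orthogonal to the earlier rows. So the next measurement is Gaussian with variance $\nu^2$, and the differential entropy of $\Y$ given $(\X,\omega)$ is $\frac m2\log(2\pi e\nu^2)$. By Bessel's inequality, $\E\|\Y\|_2^2\le\E\|\X+\bxi\|_2^2\le\tau^2(1+\eta^2)$. Hence the entropy of $\Y$ given $\omega$ is at most $\frac m2\log(2\pi e\tau^2(1+\eta^2)/m)$. Subtracting gives $I(\X;\Y\mid\omega)\le\frac m2\log(rV/m)$.
\end{proof}

The next lemma checks the hypotheses of Lemma \ref{info} for the sets of Proposition \ref{sets}. It allows perturbations, which are needed only for Proposition \ref{sigmoid}.

\begin{lemma}\label{ball}
Let $\X$ be uniform on one of the two sets in Proposition \ref{sets}, and let
\[
(\rho,\tau,h)=
\begin{cases}
\big(\sqrt F/6,\ 2\sqrt F,\ F/9\big)&\text{for the block vectors,}\\[2pt]
\big(\sqrt r/8,\ 2^\beta\sqrt r,\ r\beta/9\big)&\text{for the grid.}
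\end{cases}
\]
Then $\|\X\|_2\le\tau$, and every ball of radius $\rho$ has probability at most $e^{-h}$. This remains true if each point of the set is moved by at most $\rho$.
\end{lemma}

\begin{proof}
The norm bounds are immediate. In both cases the points are indexed by independent uniform symbols $u_a\in\{0,\dots,2^{\beta_a}-1\}$. For the grid, $\beta_a=\beta$ and we put $F=r\beta$.

Fix a ball of radius $\rho$ that contains the moved point with index $u^\circ$. If it also contains the one with index $u$, then the two original points are within distance $4\rho$. For block vectors this means $2\sum_{a:u_a\ne u_a^\circ}\beta_a\le4F/9$. For the grid it means that at most $r/4$ coordinates differ. In both cases $Z\coloneqq\sum_{a:u_a=u_a^\circ}\beta_a\ge3F/4$. Now
\[
\E2^Z=\prod_a(2-2^{-\beta_a})\le(3/2)^F,
\]
so $\Prob(Z\ge3F/4)\le(\tfrac32\cdot2^{-3/4})^F\le e^{-F/9}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
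(a) Let $i$ attain the minimum defining $D$. By Lemma \ref{count}, $T'$ lies in at most $N=e^{6H_i}$ linear subspaces of dimension at most $2p_i+1$. The norm of the projection of $\g$ onto each of them is a $1$-Lipschitz function with mean at most $\sqrt{2p_i+1}$. Therefore $w(T')\le\sqrt{2p_i+1}+\sqrt{2\log N}$, and
\[
w^2(T')\le4p_i+2+24H_i\le24D.
\]
If $m\ge12D$, then $p_i\le m/12$ and $H(m/12)\le H_i\le m/12$. Theorem \ref{dependent} with $\B=\mathbf I_m$ shows that \eqref{program} is $80e$-stable.

(b) If $n<64$, then $D<64$ and any non-constant bias-free network will do, since $w^2(T')\ge2/\pi$ and $m\log(2\Lambda)\ge\log2$. Otherwise take the network of Proposition \ref{sets}(a). Lemmas \ref{info}(a) and \ref{ball} give
\[
2^{-11}D/9\le F/9\le2\log2+m\log(1+2304\Lambda^2)\le Cm\log(2\Lambda).
\]
For the width, fix $u^\circ$ and note that $\|\X_u-\X_{u^\circ}\|_2\le2\sqrt F$ for all $u$. With independent standard Gaussians $g_{a,t}$,
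\begin{equation}\label{widthlb}
w(T')\ge\frac{\E\max_u\langle\X_u-\X_{u^\circ},\g\rangle}{2\sqrt F}
=\frac1{2\sqrt F}\sum_a\sqrt{\beta_a}\;\E\max_{0\le t<2^{\beta_a}}g_{a,t}\ge c\sqrt F.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{curve}]
The upper bound is void if $H(m/12)=\infty$. Otherwise $m\ge36$, and it follows from Theorem \ref{dependent} with $\B=\mathbf I_m$, because $\log80<5$.

For the lower bounds, put $r=512m$ and $s=128r=2^{16}m$. Let $\beta$ be any positive integer with $\beta\le2^{-19}H^-(s)/m$, and take the network of Proposition \ref{sets}(b). By Lemmas \ref{info}(b) and \ref{ball}, an adaptive $\Lambda$-stable scheme for it satisfies
\[
\frac{512m\beta}9\le2\log2+m\log\big(512(1+1024\cdot4^\beta\Lambda^2)\big)\le m(16\beta+2\log\Lambda).
\]
So $\log\Lambda\ge20\beta$. Taking $\beta$ as large as allowed proves \eqref{adapteq}. This includes the case $H^-(s)=\infty$, in which $\beta$ is arbitrary. If no such $\beta$ exists, \eqref{adapteq} is trivial.

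It remains to prove the left side of \eqref{curveeq}. If $n\le s$, then $H(s)=0$ and there is nothing to prove. Assume $n>s$, and distinguish two cases.

Suppose that $H(s)\ge2\varphi(s,n)$. Every $i$ with $p_i\le s$ has $i<d$, and
\[
H_i^-=H_i-\varphi(p_i,n)\ge H(s)-\varphi(s,n)\ge H(s)/2.
\]
So $H^-(s)\ge H(s)/2$, and the claim follows from \eqref{adapteq}.

Suppose instead that $H(s)<2\varphi(s,n)$. If $p_i\le s$, then $H_i\ge H(s)$. If $p_i>s$ and $i<d$, then $H_i\ge\varphi(p_i,n)\ge\varphi(s,n)$. Finally, $p_d=n\ge\varphi(s,n)$. Hence $D\ge H(s)/2$, and the claim follows from Theorem \ref{main}(b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{count}]
Put $s=p_i$. The range of $G$ lies in the image of $\R^s$ under layers $i+1,\dots,d$. Consider an affine subspace $E$ of dimension at most $s$ entering a layer of width $t$. The pre-activations that are non-constant on $E$ define at most $t$ hyperplanes in $E$. These have at most $\sum_{j\le s}\binom tj$ cells \cite[Proposition 6.1.1]{mat}. The closures of the cells cover $E$, and the layer is affine on each of them. Since $\binom sj(e/s)^j\ge(e/j)^j\ge1/j!$ for $1\le j\le s$,
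\[
\sum_{j\le s}\binom tj\le\sum_{j\le s}\frac{t^j}{j!}\le\Big(1+\frac{et}s\Big)^s\le\Big(1+\frac ts\Big)^{3s}=e^{3\varphi(s,t)}.
\]
Multiplying over the layers proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{flow}]
\textit{The flow.} Build a directed graph with a sink, nodes $v_{a,j}$ for $0\le j\le d-1$ and $a\le R_j$, and hubs $o_0,\dots,o_{d-1}$. The source is $o_0$. The edges are as follows.
\begin{center}
\begin{tabular}{lll}
edge & range & capacity\\ \hline
$o_j\to v_{a,j}$ & $0\le j\le d-1$, $a\le R_j$ & $\infty$\\
$v_{a,j-1}\to v_{a,j}$ & $1\le j\le d-1$, $a\le R_{j-1}$ & $\infty$\\
$v_{a,j-1}\to o_j$ & $1\le j\le d-1$, $a\le R_{j-1}$ & $\kappa_{a,j}$\\
$v_{a,d-1}\to\text{sink}$ & $a\le R_{d-1}$ & $\gamma_a$
\end{tabular}
\end{center}
Consider a cut of finite capacity, and let $i$ be the largest index for which $o_i$ is on the source side. The infinite edges force $v_{a,j}$ onto the source side for all $a\le R_i$ and $j\ge i$. For these $a$, the cut therefore contains the edges $v_{a,j-1}\to o_j$ with $i<j<d$, and the edge to the sink. Its capacity is at least $\mathrm{cut}_i$. By the integral max-flow min-cut theorem \cite{ff}, there is an integer flow of value at least $\min_i\mathrm{cut}_i$.

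Let $\ell_{a,j}$ be the flow through $v_{a,j}$. Let $f_{a,j}$ be the flow on $v_{a,j-1}\to o_j$, and $f'_{a,j}$ the flow on $o_j\to v_{a,j}$. Quantities attached to absent nodes are zero. For $1\le j\le d-1$, conservation gives
\begin{equation}\label{conserve}
f_{a,j}\le\min\{\ell_{a,j-1},\kappa_{a,j}\},\qquad
\ell_{a,j}=\ell_{a,j-1}-f_{a,j}+f'_{a,j},\qquad
\sum_af_{a,j}=\sum_af'_{a,j}.
\end{equation}
Set $\beta_a=\ell_{a,d-1}$. Then $\beta_a\le\gamma_a$, and $\sum_a\beta_a$ is the value of the flow.

\textit{The machine.} Its states at time $j$ are the elements of
\[
\Omega_j=\prod_{a\le R_j}\{0,\dots,4^{\ell_{a,j}}-1\}.
\]
Thus register $a$ holds $\ell_{a,j}$ base-four digits, counting leading zeros. Step $j$ removes the leading $f_{a,j}$ digits of each register $a$, and lists the removed digits in a fixed order. It then distributes them as new leading digits, giving $f'_{a,j}$ to register $a$. By \eqref{conserve}, this is a rearrangement of digit positions. It is therefore a bijection from $\Omega_{j-1}$ onto $\Omega_j$.

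\textit{One step is one layer.} Let $x$ be the content of a register, and write $\ell=\ell_{a,j-1}$ and $f=f_{a,j}$. Since $x$ is a non-negative integer, $x=\sigma(x)$, and for every integer $t$,
\[
\mathbf 1\{x\ge t\}=\sigma(x-t+1)-\sigma(x-t).
\]
Use the thresholds $t=v\cdot4^{\ell-f}$ for $1\le v<4^f$. Every function of $u=\lfloor x/4^{\ell-f}\rfloor$ is an affine combination of the resulting indicators. This applies to each removed digit, and to $u$ itself, which gives the remainder $x-4^{\ell-f}u$. So the new state is an affine function of the outputs of $2\cdot4^{f_{a,j}}-1$ neurons per register. This affine function is absorbed into the weights of the next layer, or into $\mathbf L$ after the last step.

We run two copies of the machine, one for $(x_a)$ and one for $(y_a)$. We also carry one neuron with constant value $1$, fed by an input coordinate equal to $1$. It replaces all biases. Unused neurons get zero weights.

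\textit{The layers are wide enough.} The input needs $2R_0+1\le2q_0+1\le p_0$ coordinates. Layer $j$ processes $R_{j-1}\le q_j$ registers per copy. If $p_j<64$, then $q_j=1$ and $\kappa_{1,j}=0$, so three neurons suffice. If $p_j\ge64$, then $q_j\le p_j/64$, and
\begin{equation}\label{fit}
\sum_{a\le q_j}2\cdot4^{\kappa_{a,j}}\le\sum_{a\le q_j}\sqrt{p_j/a}\le2\sqrt{p_jq_j}\le p_j/4.
\end{equation}
So at most $p_j/2+1\le p_j$ neurons are used.

The composition of the steps is a bijection from $\Omega_0$ onto $\Omega_{d-1}$. Hence every pair of final states is reached from some input.
\end{proof}

\begin{lemma}\label{compare}
For every $0\le i\le d-1$ there is an index $i^*$ with $i\le i^*\le d$ and $p_{i^*}\le128R_i$ such that
\[
\sum_{a\le R_i}\kappa_{a,j}\ge2^{-10}\varphi(p_{i^*},p_j)\qquad\text{for all }i^*<j\le d.
\]
\end{lemma}

\begin{proof}
Write $R=R_i$. Some $j\ge i$ has $q_j=R$, and then $p_j\le128q_j=128R$. Let $i^*$ be the largest index with $p_{i^*}\le128R$, so that $i^*\ge i$. For $j>i^*$ we have $t\coloneqq p_j/R>128$. For $a\le R$ it follows that
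\[
\kappa_{a,j}\ge\big\lfloor\tfrac14\log_2(t/4)\big\rfloor\ge\tfrac18\log_2(t/4)\ge\tfrac18\log(1+t).
\]
Summing over $a$ gives $\frac18\varphi(R,p_j)\ge2^{-10}\varphi(128R,p_j)\ge2^{-10}\varphi(p_{i^*},p_j)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sets}]
(a) Apply Lemma \ref{flow} with $\gamma_a=\kappa_{a,d}$. Lemma \ref{compare} gives $\mathrm{cut}_i\ge2^{-10}H_{i^*}$. Since $n\ge64$ and $R_i\le q_d\le n/64$, we also have $\gamma_a\ge1$ for all $a\le R_i$. So $\mathrm{cut}_i\ge R_i\ge2^{-7}p_{i^*}$. Averaging the two bounds,
\[
\mathrm{cut}_i\ge2^{-11}(p_{i^*}+H_{i^*})\ge2^{-11}D.
\]
Discard the registers with $\beta_a=0$. For each remaining $a$ and each integer $0\le t<2^{\beta_a}$, place in the output layer the neuron
\[
\sqrt{\beta_a}\;\sigma\big(1-t^2+2tx_a-y_a\big).
\]
Its argument is linear in $\mathbf L\mathbf h(\z)$, so no bias is needed. By \eqref{fit} with $j=d$, there are at most $n$ such neurons. Set the other outputs to zero. Given $u$, choose an input with $x_a=u_a$ and $y_a=u_a^2<4^{\beta_a}$. The neuron then equals $\sqrt{\beta_a}\,\sigma(1-(u_a-t)^2)=\sqrt{\beta_a}\,\mathbf 1\{t=u_a\}$, and the output is $\X_u$.

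(b) Apply Lemma \ref{flow} with $\gamma_a=\beta$ for $a\le r$, and $\gamma_a=0$ otherwise. If $R_i\ge r$, then $\mathrm{cut}_i\ge r\beta$ directly. If $R_i<r$, then $p_{i^*}\le128r$, and Lemma \ref{compare} gives
\[
\mathrm{cut}_i\ge2^{-10}H^-_{i^*}\ge2^{-10}H^-(128r)\ge r\beta.
\]
Hence $\sum_a\beta_a\ge r\beta$. Since $\beta_a\le\gamma_a$, this forces $r\le R_{d-1}\le n$ and $\beta_1=\dots=\beta_r=\beta$. Let the first $r$ outputs be $\sigma(x_1),\dots,\sigma(x_r)$, and set the others to zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sigmoid}]
Let $\sigma_\pm$ be the limits at $\pm\infty$, and let $\sigma'(t_0)\ne0$. In the machine of Lemma \ref{flow}, replace each carried value $x$ and each indicator $\mathbf 1\{x\ge t\}$ by
\[
\frac{\sigma(t_0+\varepsilon x)-\sigma(t_0)}{\varepsilon\sigma'(t_0)}
\qquad\text{and}\qquad
\frac{\sigma\big((x-t+\frac12)/\varepsilon\big)-\sigma_-}{\sigma_+-\sigma_-},
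\]
respectively. Each is an affine function of one neuron, so the widths still suffice. As $\varepsilon\to0$, they converge to $x$ and to the indicator $\mathbf 1\{x>t-\frac12\}$, uniformly on the $\frac14$-neighborhood of any finite set of integers. By induction over the layers, the computed registers converge to their exact values on each of the finitely many inputs that we use.

For the grid, use the outputs $\sigma(t_0+\varepsilon x_a)=\sigma(t_0)+\varepsilon\sigma'(t_0)(x_a+o(1))$. For the block vectors, put $\lambda=(\sigma_+-\sigma_-)/(2\sqrt F)$. By continuity there are $\theta_a$ with $\sigma(\theta_a)=\sigma_-+\lambda\sqrt{\beta_a}$. Use the outputs
\[
\sigma\big(\theta_a-\mu(t^2-2tx_a+y_a)\big),
\]
taking first $\mu$ large and then $\varepsilon$ small. Keep the unused outputs constant.

After a translation and a multiplication by a non-zero scalar, the range now contains an arbitrarily small perturbation of the corresponding set in Proposition \ref{sets}. In the case of the grid, the perturbed set still lies in $\R^r\times\{\mathbf 0\}$. These operations change neither $w(T')$ nor the existence of a $\Lambda$-stable scheme. Lemma \ref{ball} allows the perturbation, and \eqref{widthlb} persists by continuity with a smaller constant. For $n<64$, a non-constant network is obtained by carrying one input coordinate through the layers. The proofs of Theorem \ref{main}(b) and of the lower bounds in Theorem \ref{curve} now apply unchanged.
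\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
(a) We have $p_i+H_i\asymp2^ik(1+(d-i)^2)$. The minimum over $i$ is of order $kd^2$, and $d=\log_2(n/k)$.

(b) For $i=0$, we have $p_0+H_0\asymp t\varphi(k,s)+\varphi(k,n)$. Every $i\ge1$ gives $p_i+H_i\ge\varphi(s,n)$, and the last hidden layer gives $s+\varphi(s,n)\le C\varphi(s,n)$.

(c) For $k\le s<n$ we have $H(s)=d\varphi(k,n)$. If the constant in the hypothesis is small enough, both $m/12$ and $Cm$ lie in this range, and the additive constants in \eqref{curveeq} are absorbed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{adaptive}]
We claim that $H(\theta s)\le(1+\theta)H^-(s)$ for every $s$. If $n\le\theta s$, the left side is zero. Otherwise $p_{d-1}$ and $p_d$ both exceed $s$, so every $i$ with $p_i\le s$ has $i\le d-2$. For such $i$,
\[
H_i-H_i^-=\varphi(p_i,n)\le\theta\varphi(p_i,p_{d-1})\le\theta H_i^-,
\]
which proves the claim. With $s=Cm$, \eqref{adapteq} gives $H(\theta s)\le C'\theta m\log(2\Lambda)$ for an absolute constant $C'$. Finally, $D\le\theta s+H(\theta s)$.
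\end{proof}

\begin{proof}[Proof of Corollary \ref{noise}]
We may assume that $n\ge64$ and $F\ge17$, since $n\ge D\ge C$ and $F\ge2^{-11}D$. Let $\X$ be uniform on the block vectors, and put $\lambda=\nu/(6\|\B\|_F)$. The range of a bias-free network is a cone, so $\lambda\X\in T$. The assumptions on $\A$ give $\E\|\B\A\mathbf v\|_2^2=\|\B\|_F^2\|\mathbf v\|_2^2$ for every fixed $\mathbf v$. Bounding the mutual information by the relative entropy to pure noise, we get for the signal $\lambda\X$
\[
I(\X;\y\mid\A)\le\frac{\lambda^2F\|\B\|_F^2}{2\nu^2}=\frac F{72}.
\]
By \eqref{fano} and Lemma \ref{ball},
\[
\Prob\big(\|\xhat-\lambda\X\|_2\le\lambda\sqrt F/6\big)\le\frac18+\frac{9\log2}F\le\frac12.
\]
The same bound holds for at least one fixed value of $\X$.
\end{proof}

\end{document}
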